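# How Many Subspaces Are Needed for Optimal m-term Approximation of Besov Classes with Mixed Smoothness?

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the order of the best $L_q$ error on the periodic Besov class $MB^r_{p,\theta}$ when the $m$ tensor product wavelets of the approximant must be taken from a list of $2^b$ index sets. The result is uniform in $1\le b\le m$. It holds for $d\ge2$ variables, $1<p,q<\infty$, $2\le\theta\le\infty$ and $r>(1/p-1/\max\{q,2\})_+$. The lower bound applies to every list of $2^b$ orthogonal projections of rank at most $m$. The greedy-type algorithm of Ye and He attains the best $m$-term order with $b\asymp m$. For $p<2$ this cannot be reduced. For $2\le p<q$ the necessary and sufficient order of $b$ is $m(\ln m)^{-(d-1)\alpha}$, with an explicit $\alpha\ge1$, although a fixed proportion of the terms must still be chosen adaptively.

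## 1. Introduction

An $m$-term wavelet approximant is described by its coefficients and by their positions. In compression the positions have to be transmitted, and in model selection the number of possible index sets enters the penalty, see [1], [2], [5]. It is therefore useful to know how few index sets an algorithm can use without losing accuracy. The problem can be stated as follows.

Let $F\subset L_2\cap L_q$ be a function class and $\Psi=\{\psi_I\}$ an orthonormal system. Define

$$\sigma_{m,b}(F,\Psi)_q:=\inf_{\mathcal L}\ \sup_{f\in F}\ \min_{\Lambda\in\mathcal L}\ \inf_{c_I}\Big\|f-\sum_{I\in\Lambda}c_I\psi_I\Big\|_q ,$$

where $\mathcal L$ runs over the families of at most $2^b$ index sets with at most $m$ elements each. Thus $b$ is the number of bits spent on positions. To obtain lower bounds that do not depend on a basis, we also define

$$d^\perp_{m,b}(F)_q:=\inf_{\mathcal P}\ \sup_{f\in F}\ \min_{P\in\mathcal P}\|f-Pf\|_q ,$$

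where $\mathcal P$ runs over the families of at most $2^b$ orthogonal projections in $L_2$ of rank at most $m$. If arbitrary $m$-dimensional subspaces are allowed in the first definition, one obtains Temlyakov's nonlinear Kolmogorov width $d_m(F,L_q,2^b)$ from [12].

We take for $F$ the Besov class with mixed smoothness $MB^r_{p,\theta}$ and assume throughout that

$$d\ge2,\qquad 1<p,q<\infty,\qquad 2\le\theta\le\infty,\qquad r>\Big(\frac1p-\frac1{\max\{q,2\}}\Big)_+ . \tag{1}$$

The last condition ensures that $F\subset L_2\cap L_q$.

Both ends of the scale are known. For $b=0$, $d^\perp_{m,b}$ is the Fourier width, studied for these classes by Temlyakov and Romanyuk, see [7], [10], [11]. With no restriction on $b$, $\sigma_{m,b}$ is the error of best $m$-term approximation. For tensor product wavelets its order is

$$\Phi(m):=m^{-r}(\ln m)^{(d-1)(r+1/2-1/\theta)},$$

see [7], [9], [13], [14].

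For classical Besov classes, Birgé and Massart [2] showed that $2^{O(m)}$ index sets suffice for the optimal order. Tree approximation [5] gives the same count. Ye and He [14] carried the Birgé–Massart algorithm over to mixed smoothness, and their algorithm attains $\Phi(m)$ with $b\asymp m$. Related constructions appear in [1] and [6]. We know of no earlier sharp estimate for these classes between the two ends.

We determine the order of $\sigma_{m,b}$ and $d^\perp_{m,b}$ for all $1\le b\le m$. This shows exactly how far the number of index sets in [14] can be reduced. For $p<2$ the order $b\asymp m$ is necessary. For $2\le p<q$ one saves a power of $\ln m$ that is at least $d-1$. The saving cannot be obtained by selecting fewer coefficients adaptively. It comes from selecting them in groups, and it rests on an inequality for overlapping dyadic rectangles (Lemma 1).

## 2. Main Results

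We write $a_+=\max\{a,0\}$, $[a]$ for the integer part of $a$, and $v'$ for the exponent conjugate to $v$. Constants in $\ll$, $\gg$ and $\asymp$ may depend on $d,p,q,r,\theta$ and $\Psi$. All functions are real and defined on $[0,1)^d$.

For $s\in\mathbb Z_+^d$ let $|s|=s_1+\dots+s_d$, and let $\rho(s)$ be the set of the $2^{|s|}$ dyadic rectangles with side lengths $2^{-s_1},\dots,2^{-s_d}$. We call $\rho(s)$ a *block* of *level* $|s|$. The number of blocks of level $n$ is $\nu_n\asymp(n+1)^{d-1}$.

Let $\Psi=\{\psi_I\}$ be an orthonormal system indexed by the dyadic rectangles. For $f=\sum f_I\psi_I$ put

$$g_s:=2^{|s|/2}\sum_{I\in\rho(s)}|f_I|\chi_I,\qquad u_s:=2^{r|s|}\|g_s\|_p .$$

We assume the Littlewood–Paley inequality in the form

$$\|f\|_v\asymp\Big\|\Big(\sum_s g_s^2\Big)^{1/2}\Big\|_v,\qquad 1<v<\infty . \tag{2}$$

This is more specific than the axioms in [14]. It holds for tensor products of Haar wavelets and of periodized Meyer or Daubechies wavelets.

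The class $F=MB^r_{p,\theta}$ consists of the functions $f=\sum f_I\psi_I$ with $\|(u_s)\|_{\ell_\theta}\le1$. For Meyer wavelets it is, up to equivalence of norms, the usual periodic class of functions with zero mean in each variable. By (2), the orthogonal projection onto a set of wavelets is a near-best approximation from their span. Hence

$$d^\perp_{m,b}(F)_q\ll\sigma_{m,b}(F,\Psi)_q . \tag{3}$$

We now describe the algorithm. Fix integers $0\le h\le J$, and let $|s|>J$. For $1\le i\le d$, list $\rho(s)$ lexicographically with the $i$-th coordinate running fastest. Cut this list into consecutive runs of length $2^j$, and call them *$(i,j)$-clusters*. For $j\le s_i$ each such cluster fills one rectangle of $\rho(s-je_i)$, where $e_i$ is the $i$-th unit vector. The $(i,h)$-clusters, $1\le i\le d$, are called *groups*.

**Algorithm $A(J,h)$.** Keep all indices of level at most $J$. For $|s|=J+l$ with $l\ge1$, take the quota

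$$K_s:=[2^{J-h}l^{-d-2}] \tag{4}$$

and treat $\rho(s)$ as follows.

1. Mark the $K_s$ indices with the largest $|f_I|$.
2. For each $i$ and each $1\le j\le h$, mark the $K_{s,j}:=[K_s2^{-\min\{j,h-j\}/2}]$ $(i,j)$-clusters with the largest $\sum f_I^2$. Indices marked in Step 1 are omitted from these sums.
3. For each marked index or cluster, keep one whole group containing it.

If $\Lambda$ is the set of kept indices, put $A(J,h)f:=\sum_{I\in\Lambda}f_I\psi_I$.

The algorithm does not depend on $p,q,r,\theta$. For $h=0$ it is the algorithm of [14], with a particular choice of the auxiliary function.

To state the error bounds, put $N:=(\ln m)^{d-1}$, $\bar q:=\max\{p,q\}$, $\kappa:=1/p-1/q$ and

$$T_v:=m^{-r}\Big(\frac mb\Big)^{(1/p-1/v)_+}N^{(r+1/v-1/\theta)_+}.$$

For $N\le b\le m$ define

$$R(m,b):=\begin{cases}\max\{T_2,T_{\bar q}\},&\bar q\ge2,\\ \min\{T_2,T_{\bar q}\},&\bar q<2.\end{cases}$$

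For $1\le b<N$ define

$$R(m,b):=\begin{cases}R(m,N),&q\le\max\{p,\theta\},\\ m^{-r}(m/b)^{\kappa}+(m/N)^{\kappa-r}\,b^{1/q-1/\theta},&q>\max\{p,\theta\}.\end{cases}$$

The two definitions agree in order at $b=N$. So $R$ changes by a bounded factor when $m$ and $b$ do. From now on $m$ and $J$ are sufficiently large.

**Theorem 1.** *Let $0\le h\le J$, $m=2^JJ^{d-1}$ and $b=2^{-h}m$. The algorithm $A(J,h)$ keeps at most $Cm$ terms and uses at most $2^{Cb}$ different index sets, where $C=C(d)$. If (1) holds and $q\le\max\{p,\theta\}$, then*

$$\sup_{f\in F}\|f-A(J,h)f\|_q\ll R(m,b).$$

**Theorem 2.** *Assume (1). Then, uniformly in $1\le b\le m$,*

$$\sigma_{m,b}(F,\Psi)_q\asymp d^\perp_{m,b}(F)_q\asymp R(m,b).$$

**Corollary 1.** *Assume (1) and let $1\le b(m)\le m$. The quantities in Theorem 2 have the order $\Phi(m)$ if and only if*

$$b(m)\gg\begin{cases}m,&p<2,\\ m(\ln m)^{-(d-1)\alpha},&2\le p<q,\\ 1,&p\ge\max\{q,2\},\end{cases}$$

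*where*

$$\alpha:=\frac{\min\{1/2-1/q,\ r+1/2-1/\theta\}}{1/p-1/q}\ge1 .$$

The next theorem shows that for $p<q$ the number of adaptively chosen terms cannot be $o(m)$, even when the number of bits can.

**Theorem 3.** *Assume (1) and $p<q$. Let $\Lambda_0$ be a set of at most $m$ indices, and let $m^{3/4}\le k\le m$. There is $f\in F$ such that*

$$\|f-g\|_q\gg\Phi(m)(m/k)^{\kappa}$$

*for every wavelet sum $g$ with at most $k$ terms outside $\Lambda_0$.*

For best approximation from arbitrary subspaces we obtain the following.

**Corollary 2.** *Assume (1), $q\ge2$ and $r>\max\{1/p,1/2\}$. Then, uniformly in $1\le b\le m$,*

$$d_m(F,L_q,2^b)\asymp\Phi(m)\Big(\frac m{\max\{b,N\}}\Big)^{(1/p-1/2)_+}.$$

**Remark.** Take $2^h\asymp J^{d-1}$. Since $\alpha\ge1$, the single algorithm $A(J,h)$ attains $\Phi(m)$ whenever (1) holds, $p\ge2$ and $q\le\max\{p,\theta\}$. It spends $O(2^J)$ bits on positions instead of order $2^JJ^{d-1}$. For $q>\max\{p,\theta\}$, the proof of Theorem 2 enlarges some quotas by a rule that uses $r,p,\theta$. That rule still does not use $q$, and the list of index sets depends on none of the four parameters.

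## 3. Proofs of Main Results

Our first lemma says that a sum of nonnegative dyadic step functions behaves like a sum of disjointly supported ones, provided that averaging along each coordinate direction makes the summands decay.

Let $E_t$ denote averaging over the rectangles of $\rho(t)$. Put $E_t=0$ if $t$ has a negative coordinate.

**Lemma 1.** *Let $1<v<\infty$, $\varepsilon>0$ and $h\in\mathbb Z_+$. Let $G_s\ge0$ be constant on each rectangle of $\rho(s)$. Suppose that for all $s$ and $i$*

$$\|E_{s-je_i}G_s\|_v\le2^{-\varepsilon j}Y_s\quad(0\le j\le h),\qquad \|E_{s-he_i}G_s\|_v\le Z_s .$$

*Then*

$$\Big\|\sum_sG_s\Big\|_v\le C(d,v,\varepsilon)\big(\|Y\|_{\ell_v}+\|Z\|_{\ell_1}\big).$$

**Proof.** By monotone convergence we may assume that the family is finite. Put $X:=\|\sum G_s\|_v<\infty$. The operators

$$\Delta_t:=\sum_{\omega\in\{0,1\}^d}(-1)^{|\omega|}E_{t-\omega}$$

are the block projections of the tensor product Haar system. Telescoping in each variable gives

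$$\sum_{a\in\{0,\dots,h-1\}^d}\Delta_{s-a}G_s=\sum_{\omega\in\{0,1\}^d}(-1)^{|\omega|}E_{s-h\omega}G_s .$$

The term with $\omega=0$ is $G_s$. Every other term is zero or an average of some $E_{s-he_i}G_s$, so its norm is at most $Z_s$.

Sum over $s$. For fixed $a$ the vectors $s-a$ are distinct, so the Littlewood–Paley inequality for the Haar system applies to $\sum_s\Delta_{s-a}G_s$. Expanding $\Delta_{s-a}$ inside the square function, we get

$$X\ll\|Z\|_{\ell_1}+\sum_{a\in\{0,\dots,h\}^d}W_a,\qquad W_a:=\Big\|\Big(\sum_s(E_{s-a}G_s)^2\Big)^{1/2}\Big\|_v . \tag{5}$$

The hypothesis, used in the direction of the largest coordinate of $a$, gives

$$\Big(\sum_s\|E_{s-a}G_s\|_v^v\Big)^{1/v}\le2^{-\varepsilon|a|_\infty}\|Y\|_{\ell_v}. \tag{6}$$

If $v\le2$, the left side of (6) is at least $W_a$, and the lemma follows from (5).

Let $v>2$. For $w\ge0$, Doob's inequality applied in each variable gives

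$$\int w\sum_sE_{s-a}G_s=\sum_s\int G_sE_{s-a}w\le X\,\big\|\sup_tE_tw\big\|_{v'}\ll X\|w\|_{v'} .$$

Hence $\|\sum_sE_{s-a}G_s\|_v\ll X$. Define $\tau\in(0,1)$ by $1/2=1-\tau+\tau/v$. The inequality $\|\cdot\|_{\ell_2}\le\|\cdot\|_{\ell_1}^{1-\tau}\|\cdot\|_{\ell_v}^\tau$, Hölder's inequality and (6) yield

$$W_a\ll X^{1-\tau}\big(2^{-\varepsilon|a|_\infty}\|Y\|_{\ell_v}\big)^\tau .$$

So (5) becomes $X\ll\|Z\|_{\ell_1}+X^{1-\tau}\|Y\|_{\ell_v}^\tau$, which implies the assertion. ∎

For Theorem 2 we need a more general form of the algorithm. We allow any $h\ge0$ and any integer quotas

$$0\le K_s\le M_s:=2^{(|s|-h)_+},\qquad |s|>J,$$

of which finitely many are nonzero.

- A block with $|s|\ge h$ is treated by Steps 1–3. It has at most $dM_s$ groups. Since $\sum_j2^{-\min\{j,h-j\}/2}<7$, at most $8dK_s$ of them are kept.
- The blocks of a level $n$ with $J<n<h$ are divided in advance into *bundles* of $2^{h-n}$ blocks, the last bundle possibly being smaller. A bundle counts as one group. It is kept if one of its blocks has quota 1.

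In both cases a group has at most $2^h$ elements, and $K_s=M_s$ implies that all of $\rho(s)$ is kept.

Let $\tilde f$ be the resulting approximant, and let $\tilde g_s$ be the function $g_s$ formed for $f-\tilde f$. For $|s|>J$ and $v\ge p$ put

$$z_s(v):=\Big(\frac{2^{|s|}}{K_s+1}\Big)^{1/p-1/v}\|g_s\|_p\quad\text{if }K_s<M_s,\qquad z_s(v):=0\quad\text{if }K_s=M_s .$$

**Lemma 2.** *We have $\|\tilde g_s\|_v\le z_s(v)$ for $v\ge p$. If $q>p^*:=\max\{p,2\}$ and $\lambda:=1/p^*-1/q$, then*

$$\|f-\tilde f\|_q\ll\|z(q)\|_{\ell_q}+2^{-h\lambda}\|z(q)\|_{\ell_2}. \tag{7}$$

**Proof.** Let $H\ge0$ be constant on the sets of a partition into sets of measure $\mu$. Let $H'$ arise from $H$ by replacing its $K$ largest values by zero. Then $(K+1)\mu\|H'\|_\infty^t\le\|H\|_t^t$, and therefore

$$\|H'\|_v\le((K+1)\mu)^{1/v-1/t}\|H\|_t,\qquad t\le v . \tag{8}$$

We may assume $K_s<M_s$. Let $g_s'$ be $g_s$ with the indices marked in Step 1 removed. (If $|s|<h$, then $K_s=0$ and nothing is marked.) By (8),

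$$\|\tilde g_s\|_v\le\|g_s'\|_v\le z_s(v).$$

Now let $q>p^*$ and $1\le j\le\min\{h,s_i\}$. Put $H:=(E_{s-je_i}(g_s')^2)^{1/2}$. Since $p^*\ge2$, we have $\|H\|_{p^*}\le\|g_s'\|_{p^*}\le z_s(p^*)$. Step 2 marks the $K_{s,j}$ clusters on which $H$ is largest, and $\tilde g_s$ vanishes on them. Also

$$K_{s,j}+1\ge\tfrac12(K_s+1)2^{-\min\{j,h-j\}/2}.$$

So (8) with $\mu=2^{j-|s|}$ gives

$$\big\|(E_{s-je_i}\tilde g_s^2)^{1/2}\big\|_q\le\big((K_{s,j}+1)2^{j-|s|}\big)^{-\lambda}z_s(p^*)\ll2^{-\lambda(j-\min\{j,h-j\}/2)}z_s(q).$$

The final bound also holds for $j=0$, by the first assertion, and for $s_i<j\le h$, where the left side vanishes. The factor in front of $z_s(q)$ is at most $2^{-\lambda j/2}$, and it equals $2^{-\lambda h}$ for $j=h$.

Apply Lemma 1 with

$$v=q/2,\quad \varepsilon=\lambda,\quad G_s=\tilde g_s^2,\quad Y_s=Cz_s(q)^2,\quad Z_s=C2^{-2\lambda h}z_s(q)^2 .$$

Together with (2) this gives (7). ∎

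In the upper estimates we write $l=|s|-J$, $m=2^JJ^{d-1}$ and $b=2^{-h}m$. We also take $N=J^{d-1}$, which changes $N$ only by a bounded factor. Note that $\nu_{J+l}\ll Nl^{d-1}$.

**Lemma 3.** *Let $b\ge1$ and $C_0>0$. There is a family of at most $2^{Cb}$ index sets with at most $Cm$ elements each, $C=C(d,C_0)$, that contains the set of kept indices whenever*

$$\sum_{s:\,K_s\ge1}\Big(l+K_s\ln\frac{eM_s}{K_s}\Big)\le C_0b . \tag{9}$$

*The family depends only on $d,J,h,C_0$.*

**Proof.** By a *unit* we mean a bundle, or a block with $|s|\ge h$ and $|s|>J$. Put $M=1$ for a bundle and $M=M_s$ for a block. The number of units of level $J+l$ is at most

$$1+\nu_{J+l}2^{J+l-h}\ll b\,2^ll^{d-1}.$$

A *record* for a unit consists of an integer $1\le K\le M$ and a set of at most $8dK$ groups of that unit. Its *price* is $\pi:=l+K\ln(eM/K)$. Under (9), the kept groups are described by records for distinct units, of total price at most $C_0b$. Our family consists of all index sets so described, with the levels up to $J$ added. Since $K\le\pi$, each of them has $\ll m+2^hb=2m$ elements.

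For given $K$, a unit has at most

$$\sum_{k\le8dK}\binom{8dM}k\le\Big(\frac{eM}K\Big)^{8dK}$$

records. Hence the sum of $e^{-9d\pi}$ over all its records is at most $e^{-9dl}\sum_{K\ge1}e^{-dK}\le e^{-9dl}$. The number of descriptions of total price at most $C_0b$ is therefore at most

$$e^{9dC_0b}\prod_{\text{units}}(1+e^{-9dl})\le2^{Cb}.\qquad∎$$

**Proof of Theorem 1.** Put $x=2^{J-h}l^{-d-2}$, so that $K_s=[x]$. The function $t\ln(eM_s/t)$ increases on $(0,M_s]$. So a block with $K_s\ge1$ contributes at most $x(l+\ln(e2^ll^{d+2}))\ll xl$ to (9). The total is

$$\ll\sum_{l\ge1}Nl^{d-1}\,2^{J-h}l^{-d-1}\ll b,$$

with constants depending only on $d$. Lemma 3 now gives the first assertion.

We estimate the error for the quotas (4) and any $h\ge0$. Put $h':=\min\{h,J\}$. Then $K_s+1\ge2^{J-h'}l^{-d-2}$. Let $p\le v\le\max\{p,q,2\}$. By (1) we can choose $0<\eta<r-1/p+1/v$, and for any such $\eta$

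$$z_s(v)\ll2^{-rJ}2^{h'(1/p-1/v)}2^{-\eta l}u_s . \tag{10}$$

Hölder's inequality on each level gives, for $f\in F$ and $t\ge1$,

$$\|z(v)\|_{\ell_t}\ll2^{-rJ}2^{h'(1/p-1/v)}N^{(1/t-1/\theta)_+}. \tag{11}$$

Recall that $2^{-rJ}=m^{-r}N^r$ and $2^h=m/b$. There are three cases.

(a) Let $q>\max\{p,2\}$. By (7) and (11),

$$\|f-\tilde f\|_q\ll2^{-rJ}2^{h'\kappa}\big(N^{(1/q-1/\theta)_+}+2^{-h\lambda}N^{1/2-1/\theta}\big). \tag{12}$$

Under the assumptions of the theorem, $h'=h$ and $\theta\ge q$. Since $\kappa-\lambda=(1/p-1/2)_+$, the right side is $T_q+T_2$.

(b) Let $\bar q\le2$. For $v=\bar q$ and for $v=2$, we get from (2), Lemma 2 and (11)

$$\|f-\tilde f\|_q\le\|f-\tilde f\|_v\ll\|z(v)\|_{\ell_v}\ll2^{-rJ}2^{h'(1/p-1/v)}N^{1/v-1/\theta}.$$

For $h\le J$ this is $T_v$.

(c) Let $p\ge\max\{q,2\}$. By (2) and Minkowski's inequality,

$$\|f-\tilde f\|_q\le\|f-\tilde f\|_p\ll\|z(p)\|_{\ell_2}\ll\Phi(m)\asymp T_2 .\qquad∎$$

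For $h=J+1$ all the quotas (4) vanish, and $\tilde f$ is the projection onto the levels up to $J$. The estimates in (a)–(c) then recover the classical bound

$$\sigma_{Cm,0}(F,\Psi)_q\ll R(m,1) \tag{13}$$

for all parameters in (1).

The next lemma supplies the lower bounds. Define $\gamma_v(t):=t^{1/v}$ for $0<t\le1$ and $\gamma_v(t):=t^{1/2}$ for $t\ge1$. Then $\gamma_q(t)\gamma_{q'}(t)=t$.

**Lemma 4.** *Let $m,b\ge1$, $1\le k\le\nu_n$ and $\delta\in\{1,2^{-1},\dots,2^{-n}\}$. Suppose that $K:=k\delta2^n\ge256b$ and that either*

*(i) $k2^n\ge16m$, or*

*(ii) $\delta=2^{-n}$ and $\nu_n2^n\ge32m$.*

*Then*

$$d^\perp_{m,b}(F)_q\gg2^{-rn}k^{-1/\theta}\delta^{-1/p}\gamma_q(k\delta).$$

**Proof.** We form $K$ disjoint sets of indices of level $n$, called cells. In case (i), take $k$ blocks and cut each into cells of $1/\delta$ indices. In case (ii) we have $K=k$, and each cell is a union of $[\nu_n/k]$ whole blocks. In both cases the cells have equal size, and their union has $D\ge16m$ elements.

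Independently in each cell $c$, choose a uniformly random index $I_c$ and an independent random sign $\epsilon_c$. Put $f:=\sum_c\epsilon_c\psi_{I_c}$. For every outcome,

$$\|f\|_2^2=K,\qquad \|(u_s)\|_{\ell_\theta}=2^{n(r+1/2)}\delta^{1/p}k^{1/\theta}. \tag{14}$$

We use the following concentration inequality [3, Theorem 6.7]. Let $Z$ be a function of independent random variables, and let $Z_c$ be its infimum over the $c$-th variable. If $\sum_c(Z-Z_c)^2\le V$ everywhere, then

$$\mathbb P(Z>\mathbb EZ+t)\le e^{-t^2/(2V)},\qquad t>0.$$

Let $P$ be an orthogonal projection of rank at most $m$, and put $Z:=\|Pf\|_2$. Then

$$\mathbb EZ^2\le\frac KD\sum_I\|P\psi_I\|_2^2\le\frac{Km}D\le\frac K{16}.$$

For a given outcome, choose $a$ in the range of $P$ with $\|a\|_2\le1$ and $Z=\langle f,a\rangle$. Then $0\le Z-Z_c\le2\max_{I\in c}|\langle a,\psi_I\rangle|$. By Bessel's inequality we can take $V=4$. Hence

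$$\mathbb P\big(\|Pf\|_2>\sqrt K/2\big)\le e^{-K/128}\le e^{-2b}.$$

Let $\mathcal P$ be a family of at most $2^b$ such projections. Since $2^be^{-2b}<1/2$, with probability greater than $1/2$ we have

$$\langle f-Pf,f\rangle\ge3K/4\quad\text{for all }P\in\mathcal P . \tag{15}$$

Next let $S(x)$ be the number of chosen rectangles that contain $x$. In both cases $S(x)$ is binomial with parameters $k$ and $\delta$. Fix an integer $j\ge q'/2$. Then $\mathbb ES(x)^j\ll k\delta+(k\delta)^j$. Using $S^{q'/2}\le S^j$ when $k\delta\le1$, and Jensen's inequality otherwise, we obtain

$$\mathbb ES(x)^{q'/2}\ll\gamma_{q'}(k\delta)^{q'} .$$

By (2) and Markov's inequality, with probability at least $1/2$,

$$\|f\|_{q'}\ll2^{n/2}\gamma_{q'}(k\delta). \tag{16}$$

Take an outcome that satisfies (15) and (16). For every $P\in\mathcal P$,

$$\|f-Pf\|_q\ge\frac{3K}{4\|f\|_{q'}}\gg2^{n/2}\gamma_q(k\delta).$$

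Dividing $f$ by its Besov norm in (14) completes the proof. ∎

**Proof of Theorem 2.** By (3), it suffices to bound $d^\perp_{m,b}$ from below and $\sigma_{m,b}$ from above.

*Lower bound.* First apply Lemma 4(i) with $k=1$, the least $n$ such that $2^n\ge256m$, and the least power of two $\delta\ge b/m$. For $p<q$ and all $1\le b\le m$ this gives

$$d^\perp_{m,b}(F)_q\gg m^{-r}(m/b)^\kappa . \tag{17}$$

From now on let $n$ be least with $\nu_n2^n\ge256m$. Then $\nu_n\asymp N$ and $2^n\asymp m/N$.

Suppose $b\ge N$. Then $b/m\gg2^{-n}$, so every number in $[b/m,1]$ can be rounded up, by a bounded factor, to an admissible value of $\delta$. Lemma 4(i) with $k=\nu_n$ gives

$$d^\perp_{m,b}(F)_q\gg m^{-r}N^{r-1/\theta}\delta^{-1/p}\gamma_q(N\delta),\qquad b/m\le\delta\le1 . \tag{18}$$

We choose $\delta$ according to the parameters.

- The choice $\delta=1$ gives $\Phi(m)$. This settles the case $p\ge\max\{q,2\}$.
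- If $p<q$ and $q\ge2$, then $\gamma_q(t)=\max\{t^{1/q},t^{1/2}\}$. The choices $\delta=1$ and $\delta=b/m$, together with (17), give $\max\{T_2,T_q\}$.
- If $p\le q<2$, then $\gamma_q(t)=\min\{t^{1/q},t^{1/2}\}$. The choice $\delta=b/m$ gives $\min\{T_2,T_q\}$.
- If $q<p<2$, the choice $\delta=\max\{b/m,1/N\}$ gives $\Phi(m)\min\{m/b,N\}^{1/p-1/2}=\min\{T_2,T_p\}$.

Suppose $b<N$. Monotonicity in $b$ gives the lower bound $R(m,N)$. This suffices if $q\le\max\{p,\theta\}$. It also suffices if $\lceil256b\rceil>\nu_n$, because then $b\asymp N$. In the remaining case apply Lemma 4(ii) with $k=\lceil256b\rceil$. As $q>2$, we get

$$d^\perp_{m,b}(F)_q\gg2^{-rn}k^{-1/\theta}2^{n/p}(k2^{-n})^{1/q}\asymp(m/N)^{\kappa-r}b^{1/q-1/\theta}.$$

With (17) this is the required bound.

*Upper bound.* For bounded $b$ use (13). Since $R$ is stable under bounded changes of its arguments, it remains to consider $m=2^JJ^{d-1}$ and $b=2^{-h}m\ge1$, and to prove $\sigma_{Cm,Cb}(F,\Psi)_q\ll R(m,b)$. Again we take $N=J^{d-1}$.

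If $q\le\max\{p,\theta\}$, this follows from Theorem 1 for $h\le J$ and from (13) for $h>J$.

Let $q>\max\{p,\theta\}$ and $f\in F$. Put

$$w_s:=b\,u_s^\theta,\qquad w_*:=\max\{1,b/N\}=2^{J-h'} .$$

Then $\sum w_s\le b$. Call a block of level $J+l$ *heavy* if $w_s\ge lw_*$, and *light* otherwise.

Light blocks receive the quota (4). A heavy block receives the maximum of (4) and the largest $K\in\{0,\dots,M_s\}$ with $K\ln(eM_s/K)\le w_s$, where the left side is read as zero for $K=0$. This increases the contribution of the block to (9) by at most $l+w_s\le2w_s$. So Lemma 3 still applies with $C_0=C_0(d)$. No quota has decreased, so (10) and (11) remain valid.

We estimate $\|z(q)\|_{\ell_q}$ in terms of

$$U:=2^{-J(r-\kappa)}w_*^{-\kappa}(b/w_*)^{1/q-1/\theta}.$$

For a light block, $u_s\le u_s^{\theta/q}(lw_*/b)^{1/\theta-1/q}$. By (10), $z_s(q)\ll Uu_s^{\theta/q}$. Hence the light blocks contribute $\ll U$.

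Consider a heavy block with $K_s<M_s$. Since $w_s\ge1$, we must have $M_s>1$, so $M_s=2^{|s|-h}$. By the choice of $K_s$, and because $r>\kappa$,

$$w_s<(K_s+1)\ln\frac{eM_s}{K_s+1}\ll(K_s+1)^{\kappa/r}M_s^{1-\kappa/r}.$$

It follows that

$$z_s(q)=(K_s+1)^{-\kappa}(2^hM_s)^{\kappa-r}u_s\ll2^{-h(r-\kappa)}b^{-1/\theta}w_s^{1/\theta-r}.$$

Put $\zeta:=1/\theta-1/q-r$. For heavy blocks $w_*\le w_s\le b$, so $w_s^{1/\theta-r}\le w_s^{1/q}(b^\zeta+w_*^\zeta)$. Their contribution to $\|z(q)\|_{\ell_q}$ is therefore

$$\ll2^{-h(r-\kappa)}b^{1/q-1/\theta}(b^\zeta+w_*^\zeta)\le m^{-r}(m/b)^\kappa+U,$$

where we used $2^hw_*\ge2^J$. Now (7) and (11) give

$$\|f-\tilde f\|_q\ll m^{-r}(m/b)^\kappa+U+2^{-rJ}2^{h'\kappa-h\lambda}N^{1/2-1/\theta}.$$

If $h\le J$, then $U=m^{-r}(m/b)^\kappa N^{r+1/q-1/\theta}$. The first two terms together have the order $T_q$, and the third is $T_2$.

If $h>J$, then $U=(m/N)^{\kappa-r}b^{1/q-1/\theta}$, and the first two terms together have the order $R(m,b)$. The third is at most $2^{-J\lambda}N^{1/2}U\ll U$. ∎

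**Proof of Corollary 1.** If $p\ge\max\{q,2\}$, then $R(m,b)=\Phi(m)$ for all $b$. In the other cases, first let $b\ge N$.

If $2\le p<q$, then $T_2=\Phi(m)$ and

$$T_q=\Phi(m)\big(mN^{-\alpha}/b\big)^\kappa .$$

So $R(m,b)\ll\Phi(m)$ if and only if $b\gg mN^{-\alpha}$. The inequality $\alpha\ge1$ follows from $p\ge2$, $\theta\ge2$ and $r>\kappa$.

If $p<2$, then $T_2\ll\Phi(m)$ if and only if $b\gg m$, and in that case $R(m,b)\ll\Phi(m)$. Conversely, $R\ge T_2$ when $\bar q\ge2$. When $\bar q<2$, the other term of the minimum satisfies $T_{\bar q}/\Phi(m)\ge N^{1/\bar q-1/2}\to\infty$. So $b\gg m$ is necessary.

In both cases $R(m,N)/\Phi(m)\to\infty$, so monotonicity excludes $b<N$. ∎

**Proof of Theorem 3.** Let $S_n:=\{s:|s|=n,\ s_1\ge n/2\}$, and let $n$ be least with $D:=2^n\,\#S_n\ge4m$. Then $\#S_n\asymp N$ and $2^n\asymp m/N$. Choose $\delta=2^{-j}$ with $k/m\le\delta<2k/m$. For large $m$ we have $j\le\frac14\log_2m\le n/2$.

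Cut the cube in the first variable into dyadic slabs of width $\delta$. Each slab contains exactly $\delta D$ rectangles from the blocks $\rho(s)$, $s\in S_n$. For some slab $Q$, at most $\delta m\le\delta D/4$ of these rectangles belong to $\Lambda_0$. Let $f$ be the sum of the $\delta D$ wavelets belonging to this slab. Its Besov norm is $\asymp2^{n(r+1/2)}\delta^{1/p}N^{1/\theta}$.

Since $k\le\delta D/4$, any admissible $g$ omits a set $A$ of at least $\delta D/2$ of these wavelets. Put $y:=\sum_{I\in A}\psi_I$. The square function of $y$ is at most $D^{1/2}\chi_Q$, so $\|y\|_{q'}\ll D^{1/2}\delta^{1/q'}$. Also $\langle f-g,y\rangle\ge\delta D/2$. Hence

$$\|f-g\|_q\gg D^{1/2}\delta^{1/q}.$$

After normalizing $f$, the error is $\gg2^{-rn}N^{1/2-1/\theta}\delta^{-\kappa}\asymp\Phi(m)(m/k)^\kappa$. ∎

**Proof of Corollary 2.** For $q\ge2$, the $L_q$ distance to a subspace is at least the $L_2$ distance. So $d_m(F,L_q,2^b)\ge d^\perp_{m,b}(F)_2$, and Theorem 2 gives the lower bound.

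For the upper bound we may assume $p\le2$, since the class shrinks as $p$ grows. We use the known estimate of Kolmogorov widths (see [7, Chapter 4])

$$d_m(MB^\eta_{2,\theta},L_q)\ll(m/N)^{-\eta}N^{1/2-1/\theta},\qquad 2\le q<\infty,\quad 2\le\theta\le\infty,\quad \eta>1/2 . \tag{19}$$

Take the quotas (4). They give at most $2^{Cb}$ index sets, and a single one if $h>J$. Since $r>1/p$, we can use (10) with $v=2$ and some $\eta>1/2$. By Lemma 2,

$$f-\tilde f\in C\,2^{(\eta-r)J}2^{h'(1/p-1/2)}MB^\eta_{2,\theta}.$$

Add one $m$-dimensional subspace realizing (19) to every subspace of the list. The dimensions remain $\ll m$, and the error is

$$\ll2^{-rJ}N^{1/2-1/\theta}2^{h'(1/p-1/2)}.$$

Since $2^{h'}=m/\max\{b,N\}$, rescaling $m$ and $b$ by constants completes the proof. ∎

## 4. Acknowledgements

The use of quotas that decrease with the level is due to Birgé and Massart [2], and its form for mixed smoothness is taken from Ye and He [14]. Selecting neighbouring coefficients by their joint energy is the idea of block thresholding [8]. Lemma 1 is modelled on the Burkholder–Rosenthal inequality [4] and uses the familiar absorption argument for inequalities of that type. With zero quotas and $h\to\infty$, estimate (7) reduces to a known inequality of Temlyakov [11].
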